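# Domain Randomization for Unseen Domains: An Information-Theoretic View

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain randomization (DR) trains one policy on randomly drawn simulators and then deploys it on a real system. Its known guarantees for communicating Markov decision processes (MDPs) assume that the real system is one of the simulators. We remove this assumption. Suppose there are $M$ simulators of diameter at most $D$, the horizon is $H$, and the real system is within per-step KL divergence $\eta$ of some simulator. We prove that the worst-case sim-to-real gap of DR is, up to logarithmic factors,
$$\min\{H,\ (1+\eta H)(\sqrt{DMH}+DM^2)\}.$$
For fixed $D$ and $M$, DR therefore tolerates a mismatch of order $H^{-1/2}$ and no more, whereas a simple elimination policy tolerates a mismatch independent of $H$. The upper bound compares the real system with mixtures of simulators through Pinsker's inequality and the chain rule.

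## Introduction

No simulator reproduces a physical system exactly. DR (Tobin et al. 2017) addresses this by drawing a new simulator for each training episode. Deployment is then a domain generalization problem, with the simulators as source domains and the real system as an ***unseen*** target domain.

Chen et al. (2022) modeled DR as computing the Bayes-optimal policy for the uniform prior over simulators. They proved that its gap is $O(D\sqrt{M^3H\log(MH)})$, and gave a lower bound of $\Omega(\sqrt{DMH})$. Their analysis requires the target to be a source domain. A direct change of measure extends it only to $\eta\ll1/H$, where a whole episode cannot distinguish the target from its nearest simulator. To our knowledge, the gap beyond this regime has remained open. Our contributions are:

(1) We bound the target gap of DR by source-domain quantities multiplied by $1+\eta H$. The factor is linear even though the posterior weight of the nearest simulator can be exponentially small in $\eta H$.

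(2) We determine the worst-case gap in all four parameters $D,M,H,\eta$, up to logarithmic factors.

(3) We give a policy with gap $\tilde O(\sqrt{DMH}+H\sqrt{D\eta})$. The additional loss of DR is thus caused by its training objective.

## Related Works

Our starting point is the work of Lian et al. (2025) on fair domain generalization. They compare each domain with the mixture of the sources, bound the deviations by mutual information using Pinsker's inequality, and combine the resulting terms by the chain rule. Their setting is static, and the distance from the target to the mixture is left as an uncontrolled term. We apply this comparison along a trajectory, to the target as well as to the sources.

The closest work on our problem is Chen et al. (2022). We use their model and the idea of eliminating simulators optimistically. Lattimore (2016) proves frequentist guarantees for the Bayes-optimal policy in well-specified two-armed Gaussian bandits. Simchowitz et al. (2021) study misspecified priors, with error measured by the total variation between priors. That distance equals one for a target outside the simulator class. Fudenberg, Romanyuk and Strack (2017) study the long-run beliefs of a misspecified Bayesian experimenter.

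Several tools are borrowed. Russo and Van Roy (2016) use Pinsker's inequality and the chain rule to bound Bayesian regret. Zhang (2022) isolates a pessimism term and reweights toward optimistic models. The moment bound in Lemma 3 is the classical energy inequality (Garsia 1973). One of our hard instances contains the bandit construction of Auer et al. (2002).

## Problem Formulation

| Symbol | Description |
|---|---|
| $P_1,\dots,P_M$ | Transition kernels of the simulators |
| $P_\star$ | Transition kernel of the target |
| $\mathbb P_j,\ \mathbb P_\star$ | Trajectory laws under the policy being considered |
| $\iota$ | $\log(eMH)$, with natural logarithms |
| $C,\ c$ | Positive absolute constants that may change between lines |

All domains share finite state and action spaces, a reward $r(s,a)\in[0,1]$, an initial state $s_1$ and a horizon $H$. Policies may be randomized and history-dependent.

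**Assumption 1.** Each simulator has diameter at most the integer $D\ge1$. That is, from any state, any other state can be reached in at most $D$ expected steps by some policy.

**Assumption 2.** For some unknown index $m$, $\mathrm{KL}(P_\star(\cdot|s,a)\,\|\,P_m(\cdot|s,a))\le\eta$ for all $(s,a)$.

**Sim-to-Real Gap:** For $j\in\{1,\dots,M,\star\}$, let $V_j(\pi)$ be the expected total reward of $\pi$, and let $\mathrm{Gap}_j(\pi)=\max_{\pi'}V_j(\pi')-V_j(\pi)$. The minimax source gap from the worst initial state is
$$\mathcal B=\max_{s_1}\min_{\pi}\max_{j\le M}\mathrm{Gap}_j(\pi).$$

**Domain Randomization:** A *DR policy* is any maximizer of $\frac1M\sum_{j\le M}V_j(\pi)$. The setting of Chen et al. is $\eta=0$.

## Theoretical Bounds

The lemmas and all proofs appear in **Appendices A** to **C**.

**Theorem 1 (upper bound for the gap on the target domain).** Every DR policy $\pi$ satisfies
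$$\mathrm{Gap}_\star(\pi)\le C\iota\Big[\underbrace{(1+\eta H)\,\mathrm{Gap}_m(\pi)}_{\textbf{Term (1)}}+\underbrace{(1+\eta H)\,\mathcal B}_{\textbf{Term (2)}}+\underbrace{\sqrt{DH}+H\sqrt{D\eta}}_{\textbf{Term (3)}}\Big].$$

**Term (1)** is the amplified gap on the nearest simulator. **Term (2)** pays for exploration, which the policy may keep repeating because the target keeps surprising it. **Term (3)** covers errors in predicting rewards.

**Takeaways:** A guarantee on the source domains yields a guarantee on unseen domains. It remains to find the right source guarantee.

**Theorem 2 (upper bound for the gap on the source domains).** Every DR policy $\pi$ and every $m\le M$ satisfy
$$\mathrm{Gap}_m(\pi)\le \underbrace{C\iota^{5/2}\sqrt{DMH}}_{\textbf{Term (1)}}+\underbrace{C\iota DM^2}_{\textbf{Term (2)}}.$$

**Term (1)** is the statistical cost of exploration. **Term (2)** is a travel cost. Returning from an experiment can take $DM$ steps when the simulator is unknown, and DR weighs that cost in $M$ simulators against a benefit in one.

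**Theorem 3 (worst-case gap).** Let $M\ge2$, $D\ge6$, $H\ge1$, $\eta\ge0$, and
$$\Lambda=\min\{H,\ (1+\eta H)(\sqrt{DMH}+DM^2)\}.$$
Under Assumptions 1 and 2, every DR policy has $\mathrm{Gap}_\star\le C\iota^{7/2}\Lambda$. Conversely, there are simulators satisfying Assumption 1 for which every DR policy has
$$\mathrm{Gap}_\star\ge c\Lambda/\iota-1$$
on some target of diameter at most $D$ satisfying Assumption 2. If $\eta H\ge2^{13}\iota$, the lower bound improves to $c\Lambda-1$.

**Takeaways:** Up to logarithms, DR guarantees a sublinear gap exactly when $\eta+1/H\ll(\sqrt{DMH}+DM^2)^{-1}$. For any fixed $\eta>0$, its worst-case gap is linear at long horizons, even with two simulators.

## An Information-Theoretic View

The upper bounds are trivial for $H<D$, so assume $H\ge D$ when proving them. Each simulator has a gain $g_j\in[0,1]$ and a bias function $h_j$ with values in $[0,D]$ such that
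$$\Delta_j(s,a):=g_j+h_j(s)-r(s,a)-P_jh_j(s,a)\ge0,\tag{1}$$
with equality for the actions of a stationary policy $\pi_j$ (Lattimore and Szepesvári 2020, Theorem 38.2 and Lemma 38.3). We call $\Delta_j/D$ the *loss* in simulator $j$.

Cut time into $N=\lfloor H/D\rfloor$ blocks of $D$ steps, numbered from $0$, and put $\zeta=D\eta$. We use the following notation.

- $s^i$ is the first state of block $i$, and $\mathcal G_i$ is the history up to that state.
- $\rho_i$ is the average reward in block $i$, and $S_n=\sum_{i<n}\rho_i$.
- $\ell_{j,i}$ is the expected loss during block $i$ when the policy continues from $\mathcal G_i$ in simulator $j$.
- $R_{j,i}$ is the corresponding expected loss through step $H$, and $R_j=R_{j,0}$.

With $u_j=h_j/D$, summing Eq. (1) gives
$$\mathbb E_j[\rho_i+u_j(s^{i+1})\mid\mathcal G_i]=g_j+u_j(s^i)-\ell_{j,i},\qquad |\mathrm{Gap}_j-DR_j|\le D.\tag{2}$$
In particular, $0\le\ell_{j,i}\le2$. Put $B=\mathcal B/D+1$. From each state, some policy has expected loss at most $B$ over $H$ steps in every simulator. We call it the *minimax policy*.

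Given a prior $w$ on the simulators, let $\mathbb P_w=\sum_jw_j\mathbb P_j$, and let $q_i$ be the posterior given $\mathcal G_i$. A bar denotes a posterior average, as in $\bar g_i=\sum_jq_i(j)g_j$. The prior is uniform unless stated otherwise. For the uniform prior, the chain rule and $\mathbb P_w\ge\mathbb P_m/M$ give
$$I_n:=\mathrm{KL}(\mathbb P_\star\|\mathbb P_w)\big|_{\mathcal G_n}\le\log M+\zeta n.\tag{3}$$
If the target is a uniformly drawn simulator, the average of $I_n$ is the mutual information between the domain and the history.

The shortfall in one block splits as
$$g_m-\rho_i=\underbrace{g_m-\bar g_i}_{\textbf{Pessimism}}+\underbrace{\bar\ell_i}_{\textbf{Exploration}}+\underbrace{\bar g_i-\bar\ell_i-\rho_i}_{\textbf{Prediction error}}.$$
Over $n$ blocks, the prediction errors total $O(1+\sqrt{nI_n})$ in expectation, and exploration totals $O(B(1+I_n))$.

Pessimism is harder to control, because the posterior may abandon simulator $m$. For the first $1/\eta$ steps or so, however, the policy behaves much as it would in that simulator. The rewards collected during those steps refute the simulators whose gain is too low, and they continue to do so after $m$ has been abandoned.

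## Proposed Method

Order the simulators by decreasing gain and run their policies $\pi_j$ in turn. Leave $\pi_j$ after $n$ blocks if the reward of its current run satisfies
$$ng_j-S_n>3\sqrt{n\iota}+n\sqrt{2\zeta}.$$
If all policies have been left, act arbitrarily. This is optimistic elimination with an allowance for the mismatch, and it takes $\eta$ as an input.

**Theorem 4 (gap of elimination).** Under Assumptions 1 and 2, from any initial state, this policy has
$$\mathrm{Gap}_\star\le C(\sqrt{DMH\iota}+H\sqrt{D\eta}).$$
In particular, $\mathcal B\le C\sqrt{DMH\iota}$.

For fixed $D,M$ and $\eta=H^{-1/2}$, this gap is $O(H^{3/4})$, while the worst-case gap of DR is $\Omega(H)$.

## Conclusion

We determined the worst-case gap of DR on an unseen target up to logarithmic factors. Mismatch multiplies the gap by $1+\eta H$, and a different policy can avoid this factor. The results concern finite simulator classes and exact maximizers of the DR objective. The optimal logarithmic factors remain open.

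# Supplementary Material

**Overview.** Appendix A states four lemmas, Appendix B proves the theorems, Appendix C proves the lemmas, and Appendix D compares the bounds with earlier ones. "DV" refers to the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.

## A. Lemmas

**Lemma 1.** The following hold for any initial state, $1\le n\le N$ and $x\ge0$.

(a) Under any policy, $\mathbb P_j(S_n-ng_j>1+x\sqrt n)\le e^{-x^2/2}$.

(b) Under $\pi_m$, $\mathbb P_\star(ng_m-S_n>1+x\sqrt n+n\sqrt{2\zeta})\le e^{-x^2/2}$.

(c) Under any policy, $\mathbb E_j\exp\big((S_n-ng_j)_+^2/(8n)\big)\le3$ and $\mathbb E_j(ng_j-S_n)_+\le R_j+4\sqrt n$.

With $b_n:=3\sqrt{n\iota}$ in place of $1+x\sqrt n$, the probabilities in (a) and (b) are at most $(eMH)^{-2}$.

**Lemma 2.** Fix any policy, any prior $w$, and $0\le n<n'\le N$. If $K=\mathrm{KL}(\mathbb P_\star\|\mathbb P_w)|_{\mathcal G_{n'}}$ is finite, then
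$$\Big|\mathbb E_\star\Big[S_{n'}-S_n-\sum_{i=n}^{n'-1}(\bar g_i-\bar\ell_i)\Big]\Big|\le1+\sqrt{2n'K}.$$
Consequently, every policy satisfies
$$\mathrm{Gap}_\star\le D\big(\mathbb E_\star[Ng_m-S_N]+2+N\sqrt{2\zeta}\big).\tag{4}$$

**Lemma 3.** Fix a DR policy and a history $\mathcal G_i$ of positive probability under the uniform mixture. If another continuation has expected remaining loss $R'_j$ in simulator $j$, then
$$\sum_jq_i(j)R_{j,i}\le1+\sum_jq_i(j)R'_j.$$
Consequently, $\sum_jq_i(j)R_{j,i}\le2B$, and $\mathbb E_\star\sum_{i<n}\bar\ell_i\le4B(1+I_n)$ for all $n\le N$.

**Lemma 4.** Let $M\ge2$, $n\ge16M$ and $\varepsilon=\sqrt{M/n}$. An index $j$ is drawn uniformly from $\{1,\dots,M\}$ and hidden. A player has $T\in[n/2,n]$ rounds, possibly followed by one round whose costs are scaled by a factor in $[0,1]$. The actions are:

- *pull $i$*, which costs $\varepsilon\mathbf 1\{i\ne j\}$ and shows a Bernoulli variable with mean $\frac12+\varepsilon\mathbf 1\{i=j\}$;
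- *query*, which costs $\gamma$ and discloses $j$ with probability $p$;
- *idle*, which costs $\gamma$ and shows nothing.

Costs are not observed. Then:

(a) If only pulls are available, every strategy has expected cost at least $\varepsilon n/504$.

(b) If $pn\ge\max\{1024,4\log n\}$ and $\gamma=\varepsilon pn/1024$, every optimal strategy begins with a query.

## B. Proofs of Theorems

**Proof of Theorem 1.** The claim is trivial if $\zeta>1/2$. Otherwise let $n_0=\min\{N,\lfloor1/(2\zeta)\rfloor\}$, with $n_0=N$ if $\zeta=0$. Then $\zeta n_0\le1/2$ and $1/n_0\le1/N+4\zeta$.

Put $F(n)=\mathbb E_\star[ng_m-S_n]$. Lemmas 2 and 3 give
$$F(n')-F(n)\le\sum_{i=n}^{n'-1}\mathbb E_\star[g_m-\bar g_i]+5B(1+I_{n'})+\sqrt{2n'I_{n'}}.\tag{5}$$

*Step 1: past rewards limit pessimism.* Let $Z_{j,i}=\max_{1\le n\le i}(S_n-ng_j)_+^2/n$, with $Z_{j,0}=0$. Lemma 1(c) gives $\mathbb E_je^{Z_{j,i}/8}\le3N$.

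Draw a history $\mathcal G_i$ from either $\mathbb P_\star$ or $\mathbb P_w$, and then draw $j$ from $q_i$. The KL divergence between these two joint laws is $I_i$. Under the second, $j$ is uniform and the history has law $\mathbb P_j$. Hence DV and Eq. (3) give
$$\mathbb E_\star\bar Z_i\le8(I_i+\log 3N)\le C(\iota+\zeta i).\tag{6}$$
By the definition of $Z_{j,i}$ and Jensen's inequality,
$$\bar g_i\ge S_n/n-\sqrt{\bar Z_i/n}\qquad\text{for all }1\le n\le i.\tag{7}$$

*Step 2: the first $n_0$ blocks.* Let $U_0=1$ and
$$U_i=\min\Big\{1,\ \min_{1\le n\le i}\frac{(ng_m-S_n)_++\sqrt{n_0}}{n}\Big\}.$$
Since $\sqrt{\bar Z_i/n}\le\sqrt{n_0}/n+\bar Z_i/\sqrt{n_0}$, Eq. (7) yields
$$g_m-\bar g_i\le U_i+\bar Z_i/\sqrt{n_0}.$$
Lemma 1(c) gives $\mathbb E_mU_i\le(R_m+5\sqrt{n_0})/i$ for $1\le i<n_0$. Thus $\mathbb E_m\sum_{i<n_0}U_i\le C\iota(R_m+\sqrt{n_0})$.

We now transfer this bound to the target. For $x\in(0,1)$, let $\tau_x=\#\{i<n_0:U_i>x\}$. This is a stopping time because $U_i$ is adapted and nonincreasing. The chain rule bounds $\mathrm{KL}(\mathbb P_\star\|\mathbb P_m)$ on $\mathcal G_{\tau_x}$ by $\zeta\mathbb E_\star\tau_x$. Applying DV to $\tau_x/n_0$, and using $e^y\le1+2y$ on $[0,1]$, we get
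$$\mathbb E_\star\tau_x/n_0\le\zeta\,\mathbb E_\star\tau_x+2\,\mathbb E_m\tau_x/n_0.$$
Therefore $\mathbb E_\star\tau_x\le4\mathbb E_m\tau_x$. As $\int_0^1\tau_x\,dx=\sum_{i<n_0}U_i$, the same comparison holds for this sum. Eqs. (3), (5) and (6) now give
$$F(n_0)\le C\iota(R_m+B+\sqrt{n_0}).\tag{8}$$

*Step 3: the remaining blocks.* Let $n_0\le n<N$, $n'=\min\{2n,N\}$ and $e_n=\iota/n+\zeta$. For $n\le i<n'$, Eqs. (6) and (7) give
$$\mathbb E_\star[g_m-\bar g_i]\le F(n)/n+C\sqrt{e_n}.$$
Substituting this into Eq. (5) and dividing by $n'$ yields
$$\frac{F(n')}{n'}\le\frac{F(n)}n+C(Be_n+\sqrt{e_n}).$$
Apply this for $n=n_0,2n_0,4n_0,\dots$. There are at most $C\iota$ terms and $\zeta\le1/n_0$, so $\sum e_n\le C\iota/n_0$ and $\sum\sqrt{e_n}\le C\iota/\sqrt{n_0}$. Together with Eq. (8),
$$F(N)\le C\iota N\Big[\frac{R_m+B}{n_0}+\frac1{\sqrt{n_0}}\Big]\le C\iota\big[(1+\zeta N)(R_m+B)+\sqrt N+N\sqrt\zeta\big].$$
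The theorem follows from Eq. (4), using $D(R_m+B)\le\mathrm{Gap}_m+\mathcal B+2D$ and $1+\zeta N\le\sqrt N+N\sqrt\zeta$. ∎

**Proof of Theorem 2.** We may assume $M\le N$, since otherwise $H\le2DM$. Put $\beta=\sqrt{MN\iota}$. Theorem 4, whose proof is independent of this one, gives $B\le C\beta$. We apply the lemmas with simulator $m$ as the target, so that $\zeta=0$.

Fix $1\le n<N$, and set
$$n'=\min\{2n,N\},\qquad k=\lceil n^2/(MN)\rceil,\qquad\lambda_j=(g_j-g_m)_+.$$
Then $k\le\min\{N,2N/M\}$. We bound the shortfall in blocks $n,\dots,n'-1$.

*Step 1: a test for simulator $m$.* Any state can be reached in at most $4DM$ expected steps without knowing the simulator. To do so, cycle through the simulators, and for each one follow its fastest policy from the current state for $2D$ steps. By Markov's inequality, each cycle succeeds with probability at least $1/2$.

The test travels to $s_1$ in this way and runs $\pi_m$ for up to $k$ blocks. It fails as soon as the shortfall $lg_m-S_l$ of this run exceeds $b_k$, and otherwise it passes. Its probability $p_j$ of passing in simulator $j$ does not depend on where it started. By Lemma 1,
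$$p_m\ge\tfrac12,\qquad p_j\le(eMH)^{-2}\ \text{ whenever }g_j<g_m-2b_k/k.\tag{9}$$

*Step 2: DR cannot gain by running the test.* Consider the following continuation from $\mathcal G_i$. Run the test. If it passes, switch to the minimax policy. If it fails, travel back to $s^i$ and resume $\pi$ from the old history for $H-iD$ steps. Losses are nonnegative, so cutting this procedure off at step $H$ can only lower its loss.

By Eq. (1) and optional stopping, the expected loss before the switch or resumption is at most
$$1+D^{-1}\mathbb E_j\sum_t(g_j-r(s_t,a_t))\le1+8M+(b_k+1)+k\lambda_j.$$
The expected loss afterwards is at most $p_jB+(1-p_j)R_{j,i}$.

Let $c_j=8M+b_k+3+k\lambda_j$. Let $L_{j,i}$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_m$ on $\mathcal G_i$, and put $W_i=\sum_jp_jL_{j,i}\ge1/2$. Lemma 3 gives, $\mathbb P_m$-almost surely,
$$\sum_jp_jL_{j,i}R_{j,i}\le BW_i+\sum_jc_jL_{j,i}.\tag{10}$$

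*Step 3: exploration under a reweighted mixture.* For the rest of the proof, bars refer to the prior $w_j\propto p_j$. Its posterior is $p_jL_{j,i}/W_i$. Let $\mathcal E=\{S_n\le ng_m+b_n\}$, an event in $\mathcal G_n$.

For $z\in(0,2)$, let $\tau_z$ be the first $i\in[n,n')$ with $1/W_i>z$. Let $\mathcal E_z$ be the event that $\mathcal E$ holds and such an $i$ exists. For $n\le i<n'$ we have $1/W_i\le\int_0^2\mathbf 1\{\tau_z\le i\}\,dz$.

A change of measure gives $\mathbb E_m[L_{j,\tau}X]\le\mathbb E_jX$ for every bounded stopping time $\tau$ and every nonnegative $\mathcal G_\tau$-measurable $X$. Its conditional form gives $\mathbb E_m[\sum_{i\ge\tau}L_{j,i}\ell_{j,i}\mid\mathcal G_\tau]\le L_{j,\tau}R_{j,\tau}$. Using these facts, Eq. (10) and $W_{\tau_z}<1/z$, we obtain
$$\begin{aligned}\mathbb E_m\Big[\mathbf 1_{\mathcal E}\sum_{i=n}^{n'-1}\bar\ell_i\Big]&\le\int_0^2\mathbb E_m\Big[\mathbf 1_{\mathcal E_z}\sum_jp_jL_{j,\tau_z}R_{j,\tau_z}\Big]dz\\&\le\int_0^2\Big(B\min\{M,1/z\}+\sum_jc_j\mathbb P_j(\mathcal E)\Big)dz\\&=B(1+\log2M)+2\sum_jc_j\mathbb P_j(\mathcal E).\end{aligned}$$

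On $\mathcal E$ we have $n\lambda_j\le(ng_j-S_n)_++b_n$. Lemma 3 at $i=0$ gives $\sum_jR_j\le2BM$, so Lemma 1(c) implies
$$n\sum_j\lambda_j\mathbb P_j(\mathcal E)\le CM\beta.$$
Since $k\le1+n^2/(MN)$ and $Mb_k\le C\beta$, it follows that $\sum_jc_j\mathbb P_j(\mathcal E)\le C(M^2+\beta)$. The complement of $\mathcal E$ contributes at most $2N\,\mathbb P_m(\mathcal E^c)\le1$. Hence
$$\mathbb E_m\sum_{i=n}^{n'-1}\bar\ell_i\le C(\iota\beta+M^2).$$

*Step 4: pessimism and prediction error.* The posterior weight of $j$ is at most $2p_jL_{j,i}$. Eq. (9) therefore gives $\mathbb E_m[g_m-\bar g_i]\le2b_k/k+1/N$, which sums to at most $C\beta$ over the window. Also $\mathrm{KL}(\mathbb P_m\|\mathbb P_w)\le\log(1/w_m)\le\log2M$. Lemma 2 now gives
$$\mathbb E_m[(n'-n)g_m-(S_{n'}-S_n)]\le C(\iota\beta+M^2).$$
Sum over $n=1,2,4,\dots$, add $1$ for block $0$, and apply Eq. (4). ∎

**Proof of Theorem 3.** The upper bound follows from Theorems 1, 2 and 4, the trivial bound $H$, and $H\sqrt{D\eta}\le(1+\eta H)\sqrt{DH}$.

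For the lower bound we give two constructions. Their action sets depend on the state, and can be made equal by duplicating actions. In both, every target history has positive probability under the mixture. Every DR policy must therefore act Bayes-optimally after each such history.

*Construction 1: travel cost.* Let $K=M-1$, $d=D-1$, $p=1-e^{-\eta}$ and
$$\gamma=\tfrac1{32}\min\{1,\ dK^2\max\{p,1/H\}\}.$$
There are $K$ ordinary simulators and one special simulator. The states are $o=s_1$, $y$ and $z$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $o$ | wait | $1-\gamma$ | $o$, except that the special simulator moves to $y$ with probability $p$ |
| $o$ | leave | $0$ | $y$ |
| $y$ | stay | $1$ | $y$ in the special simulator, $z$ in the others |
| $y$ | exit | $0$ | $z$ |
| $z$ | key $i\le K$ | $0$ | $o$ with probability $1/d$ if the key is correct, and otherwise $z$ |

Key $j$ is correct in ordinary simulator $j$, and key $1$ is correct in the special simulator. The target is the special simulator with $p$ replaced by $0$. All diameters are at most $d+1=D$, and the per-step divergence is at most $-\log(1-p)=\eta$.

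Suppose the policy has only waited at $o$, and $T$ steps remain. The unnormalized posterior is $1$ for each ordinary simulator and at most $1$ for the special one. Consider the continuation that keeps waiting, and stays if it is carried to $y$. It earns $(1-\gamma)T$ in each ordinary simulator. In the special simulator it earns at least $T-\gamma\min\{T,1/p\}$ in expectation. Leaving now thus gains at most $\gamma\min\{T,1/p\}$ in the special simulator.

In an ordinary simulator, each reward of $1$ directly follows a *leave*. Steps other than *wait* therefore average at most $1/2$, and lose at least $1/4$ each on average. Until the return to $o$, all ordinary simulators produce the same observations. Averaged over them, the chance of returning within $t$ key attempts is at most $t/(dK)$. So with average probability at least $1/2$, leaving now leads to at least $\min\{T,dK/2\}$ steps other than *wait*.

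The total loss over the ordinary simulators is thus at least $\frac K8\min\{T,dK/2\}$. By the choice of $\gamma$, this exceeds the gain. Hence DR waits forever in the target, where a reward of $H-1$ is attainable, and
$$\mathrm{Gap}_\star\ge\gamma H-1\ge c\min\{H,(1+\eta H)DM^2\}-1.\tag{11}$$

*Construction 2: repeated exploration.* Let $d=\lfloor D/3\rfloor-1$ and $n=\lfloor H/(d+1)\rfloor$. If $n<2^{20}M^2$, Eq. (11) already gives $cH-1$. Assume otherwise, and note that $dn\ge H/4$ and $d\ge D/12$. Set
$$\varepsilon=\sqrt{M/n},\qquad p=\min\Big\{\frac{d\eta}2,\frac{512}{\varepsilon n}\Big\}\le\frac12,\qquad\gamma=\frac{\varepsilon pn}{1024}\le\frac12.$$

The initial state $o$ has reward $0$. The other states form *tracks* labeled $+,-,?,1,\dots,M$. Each track is a directed path of $d$ states leading back to $o$. The per-step reward is $1$ on track $+$, $0$ on track $-$, and $\frac12+\varepsilon-\gamma$ on the others. In simulator $j$, the actions at $o$ are as follows.

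- *Pull $i$* enters track $+$ with probability $\frac12+\varepsilon\mathbf 1\{i=j\}$, and track $-$ otherwise.
- *Idle $i$* enters track $i$.
- *Query* enters track $?$. Each of the $d$ transitions into a state of this track is diverted, with probability $1-(1-p)^{1/d}$, to the same position on track $j$.

Every round takes $d+1$ steps. Any given state can be visited within one round with probability at least $1/2$, so the diameter is at most $3(d+1)\le D$. This MDP is the game of Lemma 4, and the gap equals $d$ times the expected cost.

Suppose first that $\eta H\ge2^{13}\iota$. Then
$$pn\ge\min\{\eta H/8,\ 512n^{1/4}\}\ge\max\{1024,4\log n\}.$$
Let the target be simulator $1$ with the diversions removed. Its diameter is at most $D$, and its per-step divergence from simulator $1$ is at most $-d^{-1}\log(1-p)\le2p/d\le\eta$.

Every query fails in the target, and a failed query leaves the posterior uniform. By Lemma 4(b) and induction, DR queries as long as at least $n/2$ full rounds remain. Therefore
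$$\mathrm{Gap}_\star\ge d\gamma n/2\ge c\min\{H,\ \eta H\sqrt{DMH}\}.$$

Suppose instead that $\eta H<2^{13}\iota$. Keep only the pulls and the tracks $\pm$. By Lemma 4(a), some simulator has gap at least
$$d\varepsilon n/504\ge c(1+\eta H)\sqrt{DMH}/\iota,$$
and we take it as the target. In either case, the stronger of the two constructions proves the claim. ∎

**Proof of Theorem 4.** By Lemma 1(b) and a union bound, the policy leaves $\pi_m$ with probability at most $1/N$. Outside this event, every policy used has $g_j\ge g_m$. A run of $n_j$ blocks then has shortfall at most $b_{n_j}+n_j\sqrt{2\zeta}+1$ relative to $g_m$. There are at most $\min\{M,N\}$ runs, and their lengths sum to $N$. The Cauchy–Schwarz inequality gives
$$\mathbb E_\star[Ng_m-S_N]\le4\sqrt{MN\iota}+N\sqrt{2\zeta}+1.$$
Now apply Eq. (4). Taking $\eta=0$ gives the bound on $\mathcal B$. ∎

## C. Proofs for the Lemmas

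**Proof of Lemma 1.** Let $Y_i=\rho_i-g_j+u_j(s^{i+1})-u_j(s^i)$. Given $\mathcal G_i$, it lies in an interval of length $2$. Moreover, $\sum_{i<n}Y_i$ is within $1$ of $S_n-ng_j$.

Eq. (2) gives $\mathbb E_j[Y_i|\mathcal G_i]\le0$, so the Azuma–Hoeffding inequality proves (a).

For (b), take $j=m$, so that $\mathbb E_m[Y_i|\mathcal G_i]=0$ under $\pi_m$. The conditional laws of a block in the target and in simulator $m$ have divergence at most $\zeta$. Pinsker's inequality gives $\mathbb E_\star[Y_i|\mathcal G_i]\ge-\sqrt{2\zeta}$, and Azuma–Hoeffding applies again. The statement about $b_n$ follows with $x=2\sqrt\iota$.

By (a), $(S_n-ng_j)_+/\sqrt n\le1+X$ for some $X\ge0$ with $\mathbb P_j(X>x)\le e^{-x^2/2}$. Thus $\mathbb E_je^{(1+X)^2/8}\le e^{1/4}\mathbb E_je^{X^2/4}\le2e^{1/4}\le3$. Finally, Eq. (2) gives $\mathbb E_j[ng_j-S_n]\le R_j+1$. Adding $\mathbb E_j(S_n-ng_j)_+\le3\sqrt n$ completes (c). ∎

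**Proof of Lemma 2.** Let $\bar u_i=\sum_jq_i(j)u_j(s^i)$ and $X_i=\rho_i+\bar u_{i+1}\in[0,2]$. Averaging Eq. (2) over the posterior gives
$$\mathbb E_w[X_i\mid\mathcal G_i]=\bar g_i+\bar u_i-\bar\ell_i.$$
Let $K_i$ be the divergence between the conditional laws of block $i$ under $\mathbb P_\star$ and $\mathbb P_w$. By Pinsker's inequality, the two conditional means of $X_i$ differ by at most $\sqrt{2K_i}$. The chain rule gives $\sum_i\mathbb E_\star K_i\le K$, so $\sum_i\mathbb E_\star\sqrt{2K_i}\le\sqrt{2n'K}$. The terms $\bar u_i$ telescope to at most $1$ in absolute value, which proves the first claim.

Apply this claim to the optimal policy of the target, with $w$ concentrated on $m$ and $K\le\zeta N$. That policy has $\mathbb E_\star S_N\le Ng_m+1+N\sqrt{2\zeta}$. The steps after the last block earn at most $D$, which gives Eq. (4). ∎

**Proof of Lemma 3.** By Eq. (1), a continuation with expected loss $R'_j$ has expected remaining reward
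$$(H-iD)g_j+h_j(s^i)-DR'_j-\mathbb E_j[h_j(s_{H+1})\mid\mathcal G_i].$$
The first two terms do not depend on the continuation, and the last expectation lies in $[0,D]$. A DR policy maximizes the posterior average of this expression, since otherwise replacing its continuation would improve the DR objective. This proves the first claim. Comparing with the minimax policy gives the bound $1+B\le2B$.

It follows that $\mathbb E_w[\sum_{l\ge i}\bar\ell_l\mid\mathcal G_i]\le2B$. For $A=\sum_{i<n}\bar\ell_i$ we have
$$A^k\le k!\sum_{i_1\le\dots\le i_k}\bar\ell_{i_1}\cdots\bar\ell_{i_k}.$$
Each $\bar\ell_i$ is $\mathcal G_i$-measurable. Conditioning and summing out the last index repeatedly gives $\mathbb E_wA^k\le k!(2B)^k$. Hence $\mathbb E_we^{A/(4B)}\le2$, and DV gives $\mathbb E_\star A\le4B(I_n+\log2)$. ∎

**Proof of Lemma 4.** We follow the game only until the first successful query, recording the success but not the disclosed index. Let $\mathbb P_0$ be the law under which all pulls have mean $1/2$ and queries still succeed with probability $p$. The likelihood ratio $L_j$ of index $j$ to $\mathbb P_0$ depends only on the outcomes of pull $j$.

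Let $\phi(x)=x-1-\log x$ and $\Phi=\sum_j\phi(L_j)$. Since $\phi(x)\ge(\sqrt x-1)^2$,
$$\tfrac12-\phi(x)\le x\le2+2\phi(x).\tag{12}$$
Stop at the first time $\tau$ when a query succeeds, $\Phi\ge M/8$, or $T$ rounds have passed. Let $X$ count the rounds up to $\tau$ that are not queries, and let $\mu=\mathbb E_0X$. Each $L_j$ is a $\mathbb P_0$-martingale, and $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\varepsilon))\le3\varepsilon^2$ because $\varepsilon\le1/4$. Therefore
$$\mathbb E_0\Phi_\tau\le3\varepsilon^2\mu.$$

Before $\tau$, Eq. (12) gives $\sum_{j\ne i}L_j\ge(M-1)/2-M/8\ge M/8$ for every $i$. In case (b), idling costs $\gamma\ge\varepsilon$. By a change of measure, the rounds counted by $X$ thus have expected cost at least $\varepsilon\mu/8$ under the uniform mixture.

Let $\alpha$ be the mixture probability that no query succeeds by time $\tau$. By Eq. (12), the mixture has density at most $2+2\Phi_\tau/M$ relative to $\mathbb P_0$. If no query succeeds, one of three events occurs.

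1. $\Phi_\tau\ge M/8$. This has mixture probability at most $18\,\mathbb E_0\Phi_\tau/M\le54\mu/n$.
2. $\Phi_\tau<M/8$ and $X\ge n/4$. This has mixture probability at most $\frac94\cdot\frac{4\mu}n=9\mu/n$.
3. At least $n/4$ queries are made and all fail. This has probability at most $e^{-pn/4}$.

In case (a), $\alpha=1$ and the third event is impossible. Hence $\mu\ge n/63$, and the cost is at least $\varepsilon n/504$.

In case (b), suppose the first action is not a query. Then $\mu\ge1$ and $e^{-pn/4}\le1/n$, so $\alpha\le64\mu/n$. Each query succeeds with probability $p$, so the expected number of queries up to $\tau$ under the mixture is $(1-\alpha)/p$. The total expected cost is therefore at least
$$\frac\gamma p(1-\alpha)+\frac{\varepsilon\mu}8\ge\frac\gamma p-\frac{\varepsilon n}{1024}\cdot\frac{64\mu}n+\frac{\varepsilon\mu}8>\frac\gamma p.$$
Querying until success and then pulling $j$ costs at most $\gamma/p$. No optimal strategy can thus put positive probability on another first action. ∎

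## D. Comparisons with the Theoretical Bounds

**Previous bounds without separation.** Theorem 2 of Chen et al. (2022), combined with Pinsker's inequality on whole trajectories, gives
$$\mathrm{Gap}_\star\le O\big(D\sqrt{M^3H\log(MH)}\big)+H\sqrt{2\eta H}.$$
This is vacuous once $\eta\ge1/(2H)$. Theorem 3 identifies the actual threshold, which is $H^{-1/2}$ up to logarithms for fixed $D$ and $M$. Its case $\eta=0$ also closes, up to logarithms, the factor $M\sqrt D$ between their upper and lower bounds.

**Previous bounds with separation.** Suppose any two simulators differ by at least $\delta$ in $L_1$ distance at some state-action pair, and let $|\mathcal S|$ be the number of states. Theorem 1 of Chen et al. bounds the source gap by $O(DM^3\delta^{-4}\log(MH)\log^2(|\mathcal S|MH/\delta))$. Applied at each initial state, it also bounds $\mathcal B$. Our Theorem 1 then extends it to unseen targets:
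$$\mathrm{Gap}_\star=\tilde O\big((1+\eta H)DM^3\delta^{-4}+\sqrt{DH}+H\sqrt{D\eta}\big).$$

**Summary:** When the simulators are well separated, the mismatch that DR is guaranteed to tolerate shrinks only polylogarithmically with the horizon. The $H^{-1/2}$ threshold arises from simulators that are hard to tell apart.
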